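# Uncomputable size adjustments in random graph models with local statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential-family random graph models are considered in which the natural parameters are proportional to the logarithm of the number of nodes. A basic question is whether the constants of proportionality needed in large networks can be computed from the model specification. The answer is shown to be negative in general. One fixed model is constructed with two sufficient statistics: the number of edges, and the number of nodes whose three-step neighborhood belongs to a finite list. Its limiting log-normalizing constant is determined exactly, and has a phase transition at a number that encodes the halting problem. Whenever the observed statistics per node converge to an interior point of their limiting range, the maximum likelihood estimator converges to the transition point, but at no computable rate. A second model has, on an interval of parameters, a quadratic limiting log-normalizing constant, a consistent maximum likelihood estimator, and an uncomputable mean-value map. The proofs build on the undecidability theorem behind the refutation of the Aldous–Lyons conjecture. The statistics are constructed for the purpose and are not among those in common use.

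## 1. Introduction

Exponential-family random graph models describe a network through counts of local configurations, such as edges, triangles and shared partners. To make them usable in large networks, Schweinberger and Handcock (2015) confined dependence to blocks of nodes. Babkin et al. (2020) made estimation scalable by estimating the blocks first and the parameters second. Rates of convergence given the blocks are due to Stewart (2024).

Blocks differ in size, and a natural parameter does not mean the same thing at different sizes. Babkin et al. therefore multiply the within-block parameters by the logarithm of the block size. In a few cases the appropriate multiplier has been identified:

- For edges, a bounded mean degree calls for $-\log n$ (Krivitsky, Handcock and Morris, 2011).
- For transitive edges, Krivitsky and Kolaczyk (2015) proposed $\frac13\log n$. They supported it by fitting networks of increasing size and following the slope of the estimates against $\log n$.
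- For the number of nodes in triangles, Chakraborty, van der Hofstad and den Hollander (2021, 2024) proved that $\frac13\log n$ is correct. Smaller multipliers put almost no nodes in triangles, and larger ones put almost all nodes in triangles.

One would like a general method that takes a local specification and returns its size adjustment, or at least the leading term of its log-normalizing constant. Variational formulas exist for dense models (Chatterjee and Diaconis, 2013) and for locally tree-like graphs (Bordenave and Caputo, 2015). Sparse graphs with many short cycles have been counted in special cases (e.g., van der Hoorn, Lippner and Mossel, 2019).

We show that no general method exists. There is a single model, with an edge term and one count of three-step neighborhoods, whose size adjustment is a well-defined real number that no algorithm can approximate to arbitrary accuracy. The same number is the upper-tail rate of that count in sparse Bernoulli random graphs. A second model shows that uncomputability also occurs away from phase transitions.

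The closest earlier work is that of Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025). They attach to each Turing machine a local test on finite permutation actions, and show that approximating the optimal pass rates of these tests is as hard as the halting problem. We use their theorem and must overcome two obstacles. First, their tests grow with the machine, so the theorem does not by itself make any single number uncomputable. Second, a normalizing constant depends on how many graphs are nearly optimal, and here that entropy has the same order $n\log n$ as the exponent of the model.

Other negative results concern different questions. Csóka (2012) showed that it is undecidable whether a given list of neighborhoods can cover almost all nodes of some graphs. Bannister, Devanny and Eppstein (2014) proved computational hardness when the model is part of the input. Hochman and Meyerovitch (2010) obtained uncomputable entropies for lattice systems with hard constraints. Our models are fixed and exchangeable, and give every graph positive probability.

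Section 2 introduces the models, and Section 3 states the results. Section 4 outlines the construction, and Section 5 discusses its scope. All proofs are in the supplement.

## 2. Models

Let $\mathbb X_n$ be the set of simple undirected graphs on $\{1,\dots,n\}$, and let $e(x)$ be the number of edges of $x$. Given the block structure, the likelihood of a model with local dependence factorizes. We therefore study a single block with $n$ nodes.

**Definition. Local statistic.** Let $B_r(x,i)$ be the subgraph induced by the nodes at distance at most $r$ from $i$, rooted at $i$ and taken up to isomorphism. A *local statistic of radius $r$* has the form
$$s(x)=\sum_{i=1}^n f(B_r(x,i)).$$
It is *finite* if $f$ takes nonnegative integer values and vanishes outside a finite list of rooted graphs. It is a *finite count* if, in addition, $f\le1$.

We consider the size-dependent models
$$p_\theta(x)=\exp\big\{\theta_1\,e(x)\log n+\theta_2\,s(x)\log n-\psi_n(\theta)\,n\log n\big\},\qquad x\in\mathbb X_n,$$
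where $\theta\in\mathbb R^2$ and
$$\psi_n(\theta)=\frac1{n\log n}\log\sum_{x\in\mathbb X_n}n^{\theta_1e(x)+\theta_2s(x)} .$$

**Example 1. Nodes in triangles.** Let $r=1$, and let $f$ indicate that the root lies in a triangle. At $\theta_1=-1$, the proportion $s(X)/n$ jumps from $0$ to $1$ as $\theta_2$ crosses $1/3$ (Chakraborty et al., 2021).

**Example 2. Shared partners.** Transitive edge terms and geometrically weighted degree and edgewise shared partner terms are local of radius $1$. The number of pairs of nodes with a given positive number of shared partners is local of radius $2$.

**Computability.** A real number is *computable* if an algorithm returns, for each $k$, a rational within $2^{-k}$ of it. A set $A$ of positive integers is *recursively enumerable* if some algorithm halts exactly on the inputs in $A$. A real number is *equivalent to $A$* if approximations of it can be computed from membership queries to $A$, and conversely. If $A$ is undecidable, as the halting problem is, such a number is uncomputable.

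## 3. Likelihood-based inference

### 3.1 Limiting likelihood functions: motivation

The scaled loglikelihood function of an observed graph $x$ is
$$\ell_n(\theta)=\theta_1\frac{e(x)}n+\theta_2\frac{s(x)}n-\psi_n(\theta).$$
For each $n$ it can be evaluated by enumeration. For large $n$ one would rather replace $\psi_n$ by its limit, or extrapolate from smaller graphs.

On a lattice, with finite interactions of finite range, extrapolation succeeds because a large box can be cut into small boxes at negligible cost. A random graph model chooses its own geometry, and may favor graphs that cannot be cut cheaply into pieces of any foreseeable size. The following results show that this obstruction is real.

### 3.2 Limiting likelihood functions: theoretical results

**Theorem 1.** *Let $A$ be recursively enumerable. There exist a finite count $s$ of radius $3$, an integer $m\ge2$, and a real number $\tau>0$ equivalent to $A$, with the following properties.*

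*(a) The closure of the set of all points $(e(x),s(x))/n$, where $x\in\mathbb X_n$ and $n\geq1$, is*
$$\mathbb M=\{\mu\in\mathbb R^2:\ 0\le\mu_2\le1/m,\ \ \mu_1\ge(m+\tau)\,\mu_2\}.$$

*(b) If $\theta_1>-1$, then $\psi_n(\theta)\to\infty$. If $\theta_1\le-1$, then*
$$\psi_n(\theta)\to\frac1m\max\big\{0,\ \theta_2-\tau+(\theta_1+1)(m+\tau)\big\}.$$

*(c) Let $\theta_1=-1$. Then $s(X)/n$ converges in probability to $0$ if $\theta_2<\tau$, and to $1/m$ if $\theta_2>\tau$.*

*(d) If $X$ is a Bernoulli$(\lambda/n)$ random graph with fixed $\lambda>0$, then*
$$\frac{\log\mathbb P(s(X)\ge an)}{n\log n}\to-\tau a\qquad\text{for all }0<a<1/m .$$

The model thus behaves like Example 1, with $\tau$ in place of $1/3$. If $A$ is the halting problem, no algorithm can decide from a rational $\theta_2$ which alternative in (c) holds, because bisection would then compute $\tau$. By (a), the extremal constant $\inf\{e(x)/s(x):s(x)>0\}=m+\tau$ is uncomputable as well.

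The next result does not assume that the data come from the model.

**Theorem 2.** *Consider the model of Theorem 1. Let $x_n\in\mathbb X_n$ be any graphs such that $(e(x_n),s(x_n))/n$ converges to an interior point of $\mathbb M$. Then the maximum likelihood estimator $\widehat\theta_n$ exists for all large $n$, and*
$$\widehat\theta_n\to(-1,\tau).$$
*If $A$ is undecidable, then every computable sequence of positive rationals $r_n\to0$ satisfies*
$$\limsup_{n\to\infty}\ \frac{\|\widehat\theta_n-(-1,\tau)\|_\infty}{r_n}=\infty .$$

For undecidable $A$, the fitted natural parameters divided by $\log n$ converge, but no computable sequence of error bounds tending to zero is valid. Taking $r_n$ of order $1/\log n$ shows that the fitted natural parameters are not of the form $\theta\log n+O(1)$ for any $\theta\in\mathbb R^2$.

One might attribute these findings to the phase transition. The next result shows that a phase transition is not needed.

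**Theorem 3.** *Let $A$ be recursively enumerable. There exist a finite local statistic $s$ of radius $3$, positive rationals $c_1,c_2$, and a real number $\zeta$ equivalent to $A$, such that*
$$\psi_n(-1,t)\to c_1t^2+\zeta t-c_2\qquad\text{for all }t\in[1,2].$$
*If $X$ has parameter $(-1,t)$ with $1<t<2$, then $s(X)/n\to\zeta+2c_1t$ in probability. Moreover, the maximum likelihood estimator of $t$, with $\theta_1=-1$ held fixed, is consistent.*

In this model the size-dependent parameterization works as intended: the limiting mean varies smoothly with the parameter and identifies it. Yet for undecidable $A$, that mean is uncomputable at every computable parameter in $(1,2)$.

## 4. Four-step construction

We first work with finite sets that carry labels and partial injections. A local rule declares some elements to be defects. Since the models give positive probability to every graph, each bound must tolerate defects, at a bounded price per defect.

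**Step 1: Combining all tests.** We place the $k$th test of Bowen et al. at height $j_k$ of a binary forest, and a reward at height $2j_k$. If $k\in A$, the reward can be collected without defects. If $k\notin A$, it must be paid for with defects. The best reward per leaf is therefore $\sum_{k\in A}4^{-j_k}$. Hosting computations at geometrically decreasing frequencies is an idea from tiling theory (Robinson, 1971; Hochman and Meyerovitch, 2010).

**Step 2: Making the rule finite.** Step 1 uses infinitely many labels. We replace each label by a tiled rectangle that checks the rule. Its area is polynomial in the height, while its frequency decays exponentially, so the total overhead is a constant factor.

**Step 3: Removing the entropy.** We require all maps to commute with one further map, so that they are determined by a few values on each of its orbits. This device comes from the theory of cost (Gaboriau, 2000), and counting on the scale $n\log n$ is the subject of sofic dimension (Dykema, Kerr and Pichot, 2014). An exact answer requires that the number of orbits be bounded by a multiple of the number of defects. We obtain this from a Baumslag–Solitar relation and a parity bit.

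**Step 4: Passing to graphs.** Each element becomes a dense cell of $m$ nodes. In Theorem 1, the statistic counts cells that obey the rule, and a rewarded cell has one edge fewer.

## 5. Discussion

Locality of the sufficient statistics does not ensure that the large-network behavior of a model can be computed. Methods that rely on limiting likelihood functions, or on extrapolation across block sizes, need further restrictions on the specification.

The results concern limits, and do not give running-time bounds at a given $n$. Our lists of neighborhoods are enormous, and we draw no conclusion about transitive edge or geometrically weighted terms. We do not know whether finite counts of radius $1$ or $2$ can have uncomputable size adjustments, or whether $\psi_n$ converges for every finite local statistic.

## Supplement: Proofs of theoretical results

We first state two known results. We then prove Lemmas 1–3 and Propositions 1 and 2, and deduce the theorems.

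A *test* consists of integers $d,L\ge1$, pairs $(i_l,\epsilon_l)\in\{1,\dots,d\}\times\{\pm1\}$ for $0\le l<L$, and a set $Y\subseteq\{0,1\}^{L+1}$. Given permutations $\sigma_1,\dots,\sigma_d$ of a nonempty finite set $\Omega$, put
$$\pi_0=\mathrm{id},\qquad\pi_{l+1}=\sigma_{i_l}^{\epsilon_l}\pi_l .$$
A point $\omega$ *passes* if $(\mathbb 1\{\pi_l\omega=\omega\})_{l=0}^L\in Y$.

**Fact 1** (Bowen et al., 2024, 2025). *There is an algorithm that maps a Turing machine to a test and a rational $\delta>0$, with the following properties. If the machine halts, all points pass for some choice of $\Omega$ and permutations. Otherwise, for every choice, at least $\delta|\Omega|$ points fail.*

The original formulation draws one of finitely many challenges at random, and decides it according to which words in a finite list fix $\omega$. To obtain the form above, require all challenges of positive probability to be met. Then apply the words one after another, undoing each before starting the next, so that each occurs among the $\pi_l$.

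For square tiles with colored sides, call a tiled rectangle *correct* if adjacent sides match and exactly the outer sides are white. The following is the standard tiling encoding of a computation (see van Emde Boas, 1997).

**Fact 2.** *For each set of nonempty strings decidable in polynomial time, there is a finite set of tiles, those with a white bottom side displaying a symbol, with the following properties. The bottom row of every correct rectangle displays a string of the set, followed by padding. Every string of the set is displayed by a correct rectangle whose area is polynomial in its length.*

Fix $A$. For $k\ge1$, apply Fact 1 to a machine that halts if and only if $k\in A$, and index the resulting test by $k$. Put $\rho_k=2d_k(L_k+1)+L_k$.

Let one machine print these tests in turn, and let $j_k$ be the step at which it finishes printing the $k$th. By letting it idle, we arrange that
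$$j_{k+1}>2j_k,\qquad j_k>d_k+L_k,\qquad 2^{j_k-k}\ge15^{\rho_k}/\delta_k. \tag{1}$$
All tests with $j_k\le j$ can be produced in time polynomial in $j$. Define
$$\beta=\sum_{k\in A}4^{-j_k}<1 .$$
This number is equivalent to $A$. Indeed, the terms with index at least $k$ sum to at least $4^{-j_k}$ if $k\in A$, and to at most $4^{-j_k}/3$ otherwise.

**Structures and rules.** A *structure* is a finite set of labeled elements with a fixed number $h$ of partial injections, called *maps*. A *word* is a composition of maps and their inverses. The elements *within $r$ steps* of $v$ are its images under words of length at most $r$. There are at most $(2h+1)^r$ of them.

The *$r$-view* of $v$ records which of these words are defined at $v$, which have the same image, and the labels of the images. A *rule* specifies a radius $r$ and a set of allowed $r$-views. An element whose view is not allowed is a *defect*. An equation in a rule requires both sides to be defined.

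Each label will have three scores: a *mark* in $\{0,1\}$, a *digit* in $\{0,1\}$, and an *increment* in $\{-2,\dots,2\}$. We write $R$, $S$ and $Q$ for their respective totals, $N$ for the number of elements, and $D$ for the number of defects. For a measure of size $\nu$, consider two properties of a rule.

**[P.1]** There is an integer $C_0$ such that, for all structures and all $t\in[0,2]$,
$$R\le\beta\nu+C_0D,\qquad tS-Q\le t^2\nu/4+C_0D .$$

**[P.2]** For each $t\in[0,2]$, some sequence of structures satisfies
$$(D,R,S,Q)/\nu\to(0,\ \beta,\ t/2,\ t^2/4).$$

Digits and increments are needed only for Theorem 3.

**Lemma 1.** *There is a rule with seven maps and radius $3$, whose labels are binary strings, that satisfies [P.1] and [P.2]. Here $\nu$ is the number of elements with a special label, called leaves. Allowed views can be recognized, and scores computed, in polynomial time.*

*The structures in [P.2] have no defects. Their elements fall into levels $j\geq0$, where level $j$ has at most $(j+1)^22^{-j}\nu$ elements, whose views contain only labels of length $O(j+1)$.*

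**Proof of Lemma 1.** *Labels.* There are two kinds of legal labels, coded as strings with integers in unary. Their first entry is the level.

- A *tree label* $(j,\xi,\phi)$ has a height $j\ge0$, a string $\xi\in\{0,1\}^j$, and a flag $\phi\in\{0,1\}$. It may be flagged only if $j_k\le j\le2j_k$ for some $k$. Leaves are the tree elements of height $0$.
- A *grid label* $(j_k,i,l,y)$ has $1\le i\le d_k$, $0\le l\le L_k$ and $y\in Y_k$. Grid elements with $i=1$ and $l=0$ are *origins*.

Elements with illegal labels are defects.

For $\xi\in\{0,1\}^j$, put $\bar\xi=\sum_i\xi_i2^{-i}$ and $q(\xi)=\lceil2^j\bar\xi^{\,2}\rceil$. Let $\xi'$ be $\xi$ without its last entry. A tree label of height $j\ge1$ has digit $\xi_j$ and increment $q(\xi)-2q(\xi')$, which lies between $-1$ and $2$. It has mark $1$ if it is flagged and $j=2j_k$ for some $k$. All other scores are zero.

*The rule.* The maps are $c_0,c_1,o,u,w,g,p$. At a tree element $v$ with label $(j,\xi,\phi)$ and $j\geq1$, we require:

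- The children $c_0v$ and $c_1v$ are tree elements of height $j-1$ with string $\xi'$, and $c_1^{-1}c_0v$ is undefined.
- If $v$ is flagged and $j_k<j\le2j_k$, both children are flagged.
- If $v$ is flagged and $j=j_k$, then $ov$ is an origin of level $j_k$.

At a grid element $v$ with label $(j_k,i,l,y)$, we require the following, where $d,L,i_l,\epsilon_l$ refer to the $k$th test:

- (G1) $g^{\pm1}v$ and $p^{\pm1}v$ are grid elements with the same $j_k,i,l$. The elements $u^{\pm1}v$ and $w^{\pm1}v$ have labels $(j_k,i\pm1,l,y)$ and $(j_k,i,l\pm1,y)$, respectively, whenever these labels are legal.
- (G2) $uwv=wuv$ if $i<d$ and $l<L$; $puv=upv$ if $i<d$; and $gwv=wgv$ if $l<L$.
- (G3) $pv=v$ if $l=0$; and $pwv=wg^{\epsilon_l}pv$ if $l<L$ and $i=i_l$.
- (G4) $pv=v$ if and only if $y_l=1$.

These conditions involve words of length at most $3$ and can be checked in polynomial time.

*Origins.* Let $\Omega_k$ be the set of origins of level $j_k$ in an arbitrary structure. We claim that
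$$|\Omega_k|\le2^{j_k-k}D\qquad\text{for }k\notin A. \tag{2}$$
Assume that $\Omega_k$ is nonempty. Restrict $u^{-(i-1)}gu^{i-1}$ to a partial injection of $\Omega_k$, and extend it to a permutation $\sigma_i$. Write $[\omega,i,l]=w^lu^{i-1}\omega$.

Suppose that an origin $\omega$ has no defect within $2d+L$ steps. By (G1), all $[\omega,i,l]$ are defined and carry the same $y$ as $\omega$. Also $u^{-(i-1)}g^{\pm1}u^{i-1}\omega$ is an origin, and hence equals $\sigma_i^{\pm1}\omega$. Induction on $l$, using (G2), gives
$$u[\omega,i,l]=[\omega,i+1,l]\quad(i<d),\qquad g^{\pm1}[\omega,i,l]=[\sigma_i^{\pm1}\omega,i,l]. \tag{3}$$

Now suppose that $\omega$ has no defect within $\rho_k$ steps. Inductively, $\pi_l\omega$ is within $2dl$ steps of $\omega$, so (3) applies to every $\pi_l\omega$. We show that
$$p[\omega,i,l]=[\pi_l\omega,i,l]\qquad\text{for all }i,l.$$
For $l=0$ this is (G3). If it holds for $l$, then (G3) and (3) give it for $l+1$ and $i=i_l$. The relation $pu=up$ and the injectivity of $u$ extend it to all $i$.

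By (G4) and injectivity, $y_l=1$ if and only if $\pi_l\omega=\omega$. Since $y\in Y_k$, the point $\omega$ passes. At most $15^{\rho_k}D$ origins therefore fail. Fact 1 and (1) give (2).

*Property [P.1].* Call a tree element *internal* if it is neither a leaf nor a defect. The children of internal elements are all distinct. Place a charge on each tree element. Working downward, let every internal element pass half of all it holds to each child.

A leaf whose maximal chain of internal ancestors is $v_1,\dots,v_j$ receives $\sum_{i\le j}2^{-i}\,\mathrm{charge}(v_i)$. A defect ends with at most twice the largest absolute initial charge. We use three choices of charge.

1. Charge $t$ times the digit minus the increment. If $v_j$ has string $\xi$, the sum at the leaf telescopes to $t\bar\xi-2^{-j}q(\xi)\le t\bar\xi-\bar\xi^{\,2}\le t^2/4$. Hence $tS-Q\le t^2\nu/4+8D$.
2. Charge the marks at heights $2j_k$ with $k\in A$. Each leaf receives at most $\beta$, so there are at most $\beta\nu+2D$ such marks.
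3. Charge the marks at heights $2j_k$ with $k\notin A$, and stop their descent at height $j_k$. The charge stays on flagged elements, and a defect retains at most $1$. At height $j_k$ there are at most $|\Omega_k|$ flagged non-defects, each retaining at most $2^{-j_k}$. By (2), there are at most $D+\sum_k2^{-k}D=2D$ such marks.

This proves [P.1].

*Property [P.2].* Fix $K$. For each $k\in A$ with $k\le K$, take permutations of a set $\Omega$ for which all points pass the $k$th test. Form the elements $(\omega,i,l)$, labeled with the fixed-point pattern $y$ of $\omega$. Let $u$ and $w$ increase $i$ and $l$ by one, and put
$$g(\omega,i,l)=(\sigma_i\omega,i,l),\qquad p(\omega,i,l)=(\pi_l\omega,i,l).$$
Then (G1)–(G4) hold.

Take complete binary trees of height $2j_K$, their number being a multiple of the sizes of these sets $\Omega$. Give each element of height $j$ the first $j$ binary digits of $t/2$, using the all-ones expansion if $t=2$. For each of the chosen $k$, flag the heights $j_k,\dots,2j_k$, and match the elements of height $j_k$ by $o$ with the origins of disjoint copies of the grid structure.

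There are no defects, and the level counts are as stated by (1). With $\xi$ the string at the roots,
$$\frac R\nu=\sum_{k\in A,\,k\le K}4^{-j_k},\qquad\frac S\nu=\bar\xi,\qquad\frac Q\nu=4^{-j_K}q(\xi).$$
Let $K\to\infty$. ∎

**Lemma 2.** *There are an integer $B\geq1$ and a rule with finitely many labels that satisfies [P.1] and [P.2] with $\nu=N/B$. The structures in [P.2] have no defects.*

**Proof of Lemma 2.** *Encoding views.* Encode a view of Lemma 1 as a string over a finite alphabet. The first symbol records the view without its labels, the scores of $v$, and whether $v$ is a leaf. The remaining symbols have one track for each word $\gamma$ of length at most $3$. If $\gamma v$ is defined, track $\gamma$ spells its label, followed by an end marker. All other entries are blank. The track of the empty word is the *own track*.

Apply Fact 2 to the encodings of allowed views, and discard tiles that occur in no correct rectangle. A new label is a tile or the symbol "empty". An *anchor* is an element whose tile has white left and bottom sides. Anchors have the scores they display, and other elements have zero scores.

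*The rule.* We keep the seven maps, always restricted to anchors, and add maps $\mathsf{rt}$, $\mathsf{up}$, $\mathsf{cp}_\gamma$ and $z$. We require:

- (T1) At an element with a tile, each of the four moves $\mathsf{rt}^{\pm1},\mathsf{up}^{\pm1}$ is defined exactly when the corresponding side is not white, and then leads to a matching tile. Horizontal neighbors agree on which of the top and bottom sides are white, and vertical neighbors agree on which of the left and right sides are white. The maps $\mathsf{rt}$ and $\mathsf{up}$ commute at the element if both are defined there.
- (T2) An anchor $v$ displays its true unlabeled $3$-view under the seven maps, and $\mathsf{cp}_\gamma\,\mathsf{rt}\,v=\mathsf{rt}\,\gamma v$ whenever $\gamma v$ is defined.
- (T3) If $v$ displays a nonblank entry on track $\gamma$, then $\mathsf{cp}_\gamma v$ displays that entry on its own track. Unless the entry is the end marker, $\mathsf{cp}_\gamma\,\mathsf{rt}\,v=\mathsf{rt}\,\mathsf{cp}_\gamma v$.
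- (T4) An anchor displayed as a leaf lies on a $z$-cycle of length $B$ containing no other such anchor.

The integer $B$ is chosen below. The tiles do not depend on it.

*Property [P.1].* From an anchor $v$, consider all paths that first move right and then move up. Call $v$ *broken* if one of them meets a defect, and let $v'$ be the first defect on such a path. Then $v$ equals $v'$, or is reached from $v'$ by moving left as far as possible, or by moving down as far as possible and then left as far as possible. So at most $3D$ anchors are broken.

At an unbroken anchor, the bottom row and the columns above it are finite paths, because the maps are injective and the starting points have no predecessors. By (T1) they form a correct rectangle.

Define a structure of the type in Lemma 1 on the anchors. Give an unbroken anchor the label on its own track, and a broken anchor an illegal label. If all anchors within three steps of $v$ are unbroken, (T2) and (T3) show that the rectangle at $v$ displays the true view of $v$. By Fact 2, that view is allowed.

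The resulting structure has at most $3\cdot15^3D$ defects. It has at most $N/B$ leaves by (T4), and its score totals differ from $R,S,Q$ by $O(D)$. Now [P.1] follows from Lemma 1.

*Property [P.2].* In the defect-free structures of Lemma 1, replace each element by a correct rectangle displaying its view. Put $\mathsf{cp}_\gamma\,\mathsf{rt}^iv=\mathsf{rt}^i\gamma v$ along the nonblank entries of track $\gamma$. For a constant $C$, the total area per leaf is at most
$$\sum_{j\ge0}C(j+1)^C2^{-j}<\infty .$$
Let $B$ be an integer exceeding this sum. Add empty elements until there are exactly $B$ elements per leaf, and arrange all elements in $z$-cycles as in (T4). There are no defects, and the score totals are unchanged. ∎

**Lemma 3.** *There is a rule with finitely many labels that satisfies [P.1] and [P.2] with $\nu=N/B$ and has two further properties. Every structure has at most $2D$ connected components. For a constant $C$, there are at most $C^N(N+1)^{CD}$ isomorphism classes of structures with $N$ elements and at most $D$ defects.*

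**Proof of Lemma 3.** Add two maps $\mathsf a,\mathsf b$ to the rule of Lemma 2, and add a bit $\chi$ to each label. At every $v$, require in addition:

- (R1) $\chi(\mathsf av)\ne\chi(v)$ and $\mathsf b\mathsf a^2v=\mathsf a\mathsf bv$.
- (R2) For each old map $g$, either $gv$ and $g\mathsf av$ are both undefined, or $g\mathsf av=\mathsf agv$.

Old defects remain defects, so [P.1] persists.

For [P.2], take the product of a structure from Lemma 2 with $\{0,\dots,L\}\times\mathbb Z/2^L\mathbb Z$. The old maps and labels use the first factor. On the second factor put
$$\mathsf a(i,y)=(i,y+2^i),\qquad\mathsf b(i,y)=(i+1,y)\quad(i<L\text{ for }\mathsf b),$$
and let $\chi(i,y)$ be the coefficient of $2^i$ in $y\in\{0,\dots,2^L-1\}$. Defects occur only at $i=L$, and the scores per element are unchanged. Let $L\to\infty$.

*Orbits.* In any structure, the orbits of $\mathsf a$ are paths and cycles. Let $O$ be their number, and $O'\ge O-D$ the number without a defect. By (R1), an orbit without a defect is a cycle of even length. It splits into two cycles of $\mathsf a^2$, and $\mathsf b$ maps each of them onto an orbit of $\mathsf a$. All these images are distinct, because $\mathsf b$ is injective. Hence $2O'\le O$, and so
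$$O\le2D .$$
This also bounds the number of components.

*Counting.* List the elements orbit by orbit, following $\mathsf a$. There are then at most $4^N$ possibilities for $\mathsf a$, and exponentially many for the labels and the set of defects.

By (R2), an old map is determined by its values at the first element of each orbit and at the successors of defects. These are at most $3D$ values. By (R1), $\mathsf b$ is determined by its values at the first two elements of each orbit and at the second successors of defects. These are at most $5D$ values. Each value has at most $N+1$ possibilities. ∎

**From structures to graphs.** Let the rule of Lemma 3 have $h$ maps and radius $r$, and put $\Delta=(2h+1)^r$. Given a structure, join distinct elements that are within $r$ steps of each other. Choose *names* in $\{1,\dots,\Delta^2\}$ so that distinct elements within $2r$ steps have distinct names, which can be done greedily. The *color* $c$ of $v$ records:

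- its name and label;
- for each map $g$, the names of $gv$ and $g^{-1}v$, or that they are undefined;
- the number $\mathrm{out}(c)$ of its neighbors with larger names.

There are finitely many colors. A colored rooted graph is *admissible* if it is isomorphic to the radius-$1$ neighborhood of a non-defect in some colored graph obtained in this way.

Each color has a *surcharge* $\mathrm{sur}(c)$. In Version I it is minus the mark, and in Version II it is the increment. Let $m>\Delta+1$ be large, and put $\kappa=\lfloor m^2/10\rfloor$. Choose pairwise nonisomorphic connected graphs $T_c$ on $m-1$ nodes, each with no node adjacent to all others, such that
$$e(T_c)=\kappa+1-\mathrm{out}(c)+\mathrm{sur}(c).$$
This is possible for all large $m$. The logarithm of the number of balanced bipartite graphs with a fixed Hamilton path and the required number of edges is of order $m^2$, whereas an isomorphism class has at most $m!$ members.

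In an arbitrary graph $x$, call $v$ a *center of color $c$* if its degree is at most $m-1+\Delta$ and $x-v$ has a component isomorphic to $T_c$ whose nodes are all adjacent to $v$. The component is unique because $m-1>\Delta$. Together with $v$ it forms the *cell* of $v$. Its nodes have degree below $m-1$, so they are not centers, and consequently distinct cells are disjoint.

Let $H(x)$ be the colored graph induced on the centers. Its degrees are at most $\Delta$. A center is *admissible* if its radius-$1$ neighborhood in $H(x)$ is. Whether $v$ is a center, and its color, are determined by $B_2(x,v)$. Hence whether it is an admissible center is determined by $B_3(x,v)$.

Let $\mathcal L$ be the finite list of rooted graphs of radius at most $3$ and maximum degree at most $m-1+\Delta$ whose root is an admissible center. From now on, $N$ is the number of centers and $F$ the number of inadmissible centers. We write $R,S,Q$ for the score totals over all centers, and $J$ for their total surcharge. Thus $J=-R$ in Version I and $J=Q$ in Version II.

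Finally, let $\beta_n$ be the least nonnegative number such that $R\le\beta_nN/B+C_0D$ for all structures with at most $n$ elements, under the rule of Lemma 3. The $\beta_n$ are rational and computable by enumeration. By [P.1] and [P.2], they increase to $\beta$.

**Proposition 1.** *There is an integer $C_1$, not depending on $m$, such that for all $x\in\mathbb X_n$ and $t\in[0,2]$,*
$$R\le\frac{\beta_nN}B+C_1F,\qquad tS-Q\le\frac{t^2N}{4B}+C_1F,\qquad e(x)\ge(m+\kappa)N+J-C_1F. \tag{4}$$
*If $X$ is a Bernoulli random graph with edge probability at most $\lambda/n$, then every real function $\Phi$ of the isomorphism class of $H(X)$ satisfies*
$$\mathbb E\,n^{\Phi(H(X))}\le e^{Cn}\max_{x\in\mathbb X_n}n^{\Phi(H(x))-\kappa N-J+C_1F}, \tag{5}$$
*where $C$ does not depend on $n\ge2$ or $\Phi$.*

**Proof of Proposition 1.** *Decoding.* Define a structure on the centers, reading labels from colors. Put $gv=v'$ if $v$ and $v'$ are admissible and equal or adjacent, the color of $v$ lists the name of $v'$ for $g$, and the color of $v'$ lists the name of $v$ for $g^{-1}$. Names in an admissible neighborhood are distinct, so $g$ is a partial injection.

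Call a center *interior* if it and all its neighbors in $H(x)$ are admissible. All but at most $(\Delta+1)F$ centers are interior. For an interior $v$, let $\varphi$ be an isomorphism from the colored neighborhood of a non-defect $v_0$ onto that of $v$.

For words $\gamma$ of length at most $r$, the element $\gamma v$ is defined exactly when $\gamma v_0$ is, and then $\gamma v=\varphi(\gamma v_0)$. This follows by induction on the length. An undefined step is recorded in the color, and a defined step stays in the neighborhood of $v_0$, so its image under $\varphi$ meets the definition above.

Thus $v$ has the same view as $v_0$, and its neighbors in $H(x)$ are exactly the other elements within $r$ steps. In particular $D\le(\Delta+1)F$, which gives the first two inequalities in (4).

*Edges.* The graph $H(x)$ has at least $\sum\mathrm{out}(c(v))$ edges, summed over admissible $v$. A cell of color $c$ has $m+\kappa-\mathrm{out}(c)+\mathrm{sur}(c)$ edges. The union of the cells therefore spans
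$$E\ge(m+\kappa)N+J-\Delta F$$
edges. This gives the third inequality.

*Counting.* The graph $H(x)$ is determined by the decoded structure, the colors, the set of interior centers, and the edges among the other centers. By Lemma 3, there are at most $C_2^N(N+1)^{C_2F}$ isomorphism classes with given $N$ and $F$, where $C_2$ does not depend on $m$.

Each class determines the graph spanned by the cells, which has $mN$ nodes and $E=O(N)$ edges. The probability that $X$ contains a copy of that graph is at most
$$n^{mN}(\lambda/n)^E\le e^{O(n)}\,n^{-\kappa N-J+\Delta F}.$$
Sum over the classes and over $N,F\le n$, using $N+1\le n$. This gives (5) once $C_1\ge C_2+\Delta$. ∎

**Proposition 2.** *Let $0<a\le1/m$ and $t\in[0,2]$. There are graphs $G_n$ of maximum degree at most $m-1+\Delta$, with $mN\le n$ nodes and $(m+\kappa)N+J$ edges, such that*
$$N=an+o(n),\qquad F=o(n),\qquad(R,S,Q)=\frac{an}B\Big(\beta,\frac t2,\frac{t^2}4\Big)+o(n).$$
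*There are $n^{man+o(n)}$ distinct copies of $G_n$ on a fixed set of $mN$ nodes.*

**Proof of Proposition 2.** Move through the structures in [P.2] of Lemma 3 so slowly that their sizes are $o(n)$. Take as many disjoint copies as fit into $an$ elements. Form the colored graph, and join each element of color $c$ to all nodes of a private copy of $T_c$.

The centers are the original elements, and non-defects are admissible. This gives the stated counts. By Lemma 3, $G_n$ has $o(n)$ components.

An automorphism is specified by the image of one node in each component, followed by boundedly many choices for each further node of a spanning forest. So there are $n^{o(n)}$ automorphisms, and $(mN)!/n^{o(n)}=n^{man+o(n)}$ copies. ∎

We use two standard facts below. First,
$$\sum_{x\in\mathbb X_n}n^{-e(x)+ts(x)}=(1+1/n)^{\binom n2}\,\mathbb E\,n^{ts(X)}, \tag{6}$$
where $X$ is a Bernoulli$(1/(n+1))$ random graph. The first factor on the right is at most $e^{n/2}$.

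Second, suppose that $\psi_n(-1,\cdot)$ converges near $t$ to a function $\psi$ that is differentiable at $t$. Then, under the parameter $(-1,t)$,
$$s(X)/n\to\psi'(t)\quad\text{in probability}. \tag{7}$$
This follows by applying Markov's inequality to $n^{\pm\varepsilon s(X)}$ for small $\varepsilon>0$.

**Proof of Theorem 1.** Use Version I, with $m$ so large that $\kappa\ge2C_1+1$. Let $s$ count the nodes with $B_3(x,v)\in\mathcal L$, so that $s\le N-F\le n/m$. Put
$$\tau=\kappa-\beta/B,\qquad\tau_n=\kappa-\beta_n/B,\qquad\theta^\circ=(-1,\tau).$$
Then $\tau$ is equivalent to $A$, and $\tau_n\downarrow\tau\ge2C_1$.

*Upper bounds.* By (4),
$$e(x)\ge(m+\tau)N-2C_1F\ge(m+\tau)\,s(x).$$
Hence $(e(x),s(x))/n\in\mathbb M$ for every graph.

Apply (5) with $\Phi=\tau_n(N-F)$. By (4), the exponent on the right is at most $(2C_1-\tau_n)F\le0$. Using (6), and the empty graph for the lower bound, we obtain
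$$\mathbb E\,n^{\tau_ns(X)}\le e^{Cn},\qquad0\le\psi_n(\theta^\circ)\le\psi_n(-1,\tau_n)\le C'/\log n. \tag{8}$$

*Lower bounds.* Let $\mu$ be an interior point of $\mathbb M$, and put $b=\mu_1-(m+\tau)\mu_2>0$. On a fixed set of nodes, place any copy of $G_n$ from Proposition 2, with $a=\mu_2$ and $t=0$. Split the remaining $(1-m\mu_2)n+o(n)$ nodes into two fixed halves, and place any $\lfloor bn\rfloor$ edges between the halves. There are $n^{bn+o(n)}$ choices of these edges. They create no centers, because cells contain triangles.

We obtain
$$n^{(m\mu_2+b)n+o(n)}=n^{(\mu_1-\tau\mu_2)n+o(n)} \tag{9}$$
graphs with a common value $\mu^{(n)}\to\mu$ of $(e,s)/n$. This completes the proof of (a). It also shows that
$$\psi_n(\theta)\ge\langle\theta-\theta^\circ,\mu^{(n)}\rangle-o(1),\qquad\text{uniformly in }\theta. \tag{10}$$

*Conclusion.* By (a),
$$\psi_n(\theta)\le\psi_n(\theta^\circ)+\sup_{\mu\in\mathbb M}\langle\theta-\theta^\circ,\mu\rangle .$$
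By (8) and (10), $\psi_n(\theta)$ therefore converges to this supremum, which is the expression in (b). Part (c) follows from (7).

For (d), Markov's inequality and (8) give $\mathbb P(s(X)\ge an)\le e^{Cn}n^{-\tau an}$. Conversely, take an interior $\mu$ with $\mu_2>a$. Each graph counted in (9) has probability $n^{-\mu_1n+o(n)}$, so the tail probability is at least $n^{-\tau\mu_2n+o(n)}$. Let $\mu_2\downarrow a$. ∎

**Proof of Theorem 2.** Let $\bar\mu$ be the limit of $(e(x_n),s(x_n))/n$. Choose $\varepsilon>0$ so that the four points $\bar\mu\pm(\varepsilon,0)$ and $\bar\mu\pm(0,\varepsilon)$ are interior to $\mathbb M$. Apply (10) to each of them, and use (8). For large $n$, uniformly in $\theta$,
$$\ell_n(\theta)-\ell_n(\theta^\circ)\le-\frac\varepsilon2\|\theta-\theta^\circ\|_\infty+o(1).$$
So $\ell_n$ attains its maximum, and its maximizers converge to $\theta^\circ$.

Next use $\ell_n(\widehat\theta_n)\ge\ell_n(-1,\tau_n)$, the bound $\psi_n\ge0$, and (8). They give
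$$(\tau_n-\tau)\,\frac{s(x_n)}n\le\|\widehat\theta_n-\theta^\circ\|_\infty\,\frac{e(x_n)+s(x_n)}n+\frac{C'}{\log n}.$$
Suppose that $\|\widehat\theta_n-\theta^\circ\|_\infty=O(r_n)$. Since $\bar\mu_2>0$, there are integers $C''$ and $n_0$ such that
$$0\le\tau_n-\tau\le C''(r_n+1/\log n)\qquad\text{for all }n\ge n_0 .$$
To approximate $\tau$, search for an $n\ge n_0$ at which the right side is small enough, and output $\tau_n$. Thus $\tau$ is computable and $A$ is decidable. ∎

**Proof of Theorem 3.** Use Version II, and put $W=\kappa+4C_1$. Give each member of $\mathcal L$ the weight $W$ plus the mark and the digit of its root. The resulting statistic satisfies $s\le W(N-F)+R+S$. For $t\in[1,2]$, define
$$\psi(t)=\frac1m\Big(tW-\kappa+\frac{t\beta}B+\frac{t^2}{4B}\Big)>0 .$$

Apply (5) with $\Phi=t\{W(N-F)+R+S\}$. By (4), the exponent on the right is at most
$$mN\psi(t)+(4C_1-tW)F\le n\psi(t).$$
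With (6), this gives $\limsup_n\psi_n(-1,t)\le\psi(t)$.

Conversely, take the graphs of Proposition 2 with $a=1/m$, padded with isolated nodes. There are $n^{n+o(n)}$ of them, and they satisfy
$$\frac en\to1+\frac1m\Big(\kappa+\frac{t^2}{4B}\Big),\qquad\frac sn\to\frac1m\Big(W+\frac\beta B+\frac t{2B}\Big).$$
Hence $\liminf_n\psi_n(-1,t)\ge\psi(t)$. The stated formula holds with
$$c_1=\frac1{4Bm},\qquad c_2=\frac\kappa m,\qquad\zeta=\frac{W+\beta/B}m .$$

The convergence of $s(X)/n$ follows from (7). By convexity, the derivatives of $\psi_n(-1,\cdot)$ converge to $\psi'$ on $(1,2)$, and $\psi'$ is strictly increasing. So for small $\varepsilon>0$, with probability tending to one, the concave function $\ell_n(-1,\cdot)$ has a positive derivative at $t-\varepsilon$ and a negative derivative at $t+\varepsilon$. Its maximizer then lies between these points. ∎
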